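# Near-Optimal Online Nonconvex Optimization for Every Sampling Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduction for nonconvex optimization is usually analyzed in two settings: a known finite sum, and a worst-case stream of samples. We determine the gradient complexity, up to logarithmic factors, for **every** sampling distribution. The sample losses are smooth and their gradients have bounded second moment. These bounds and the initial gap are treated as constants. Samples can be compared for equality, but cannot be evaluated again once discarded.

Let $D(t)$ be, up to a constant factor, the expected number of distinct values in $t$ draws. With two or more gradients per sample, reaching squared stationarity residual $\epsilon$ costs $\tilde\Theta(\epsilon^{-1}\sqrt{D(1/\epsilon)})$. With one gradient per sample it costs $\tilde\Theta(N)$, where $N=\epsilon^{-1}\sqrt{D(N)}$. Our algorithm does not know the distribution. It also handles linear constraints and convex penalties, provided that convex subproblems are solved exactly. The lower bounds hold in high dimension for all randomized algorithms, even those that know the distribution. In particular, $n$ atoms with arbitrary unknown masses cost $\tilde O(\sqrt n\,\epsilon^{-1})$, and the $\epsilon^{-3/2}$ bound of online SPIDER improves polynomially for every discrete power law.

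## 1. Introduction

Many learning problems combine a smooth nonconvex expected loss with structured convex penalties:

$$
\min_{x,\,y}\ f(x)+\sum_{j=1}^m g_j(y_j)\quad\text{s.t.}\quad Ax+\sum_{j=1}^mB_jy_j=c,\qquad f(x)=\mathbb E_{\zeta\sim P}f(x;\zeta).\tag{1}
$$

Methods for (1) are compared by their incremental first-order oracle (IFO) complexity. Throughout, $\epsilon$ bounds the *squared* stationarity residual.

Without constraints, stochastic gradient descent needs $O(\epsilon^{-2})$ gradients (Ghadimi & Lan, 2013). For an average of $n$ losses, SAGA (Defazio et al., 2014) needs $O(n+n^{2/3}\epsilon^{-1})$ (Reddi et al., 2016). Both evaluate one gradient per sample. SPIDER (Fang et al., 2018) evaluates two, and needs $O(n+n^{1/2}\epsilon^{-1})$ gradients for finite sums and $O(\epsilon^{-3/2})$ online. Huang, Chen & Huang (2019) developed SPIDER-ADMM and its online version to carry these two rates over to problem (1).

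Both rates are optimal in the worst case. Peng et al. (2026) proved this for finite sums of individually smooth losses. Arjevani et al. (2023) proved it online under mean-squared smoothness, and left the complexity with one query per sample open. Nonuniform sampling has also been analyzed when the probabilities are known (Horváth & Richtárik, 2019).

These results do not describe the cases in between. A stream of users or categorical records contains frequent and rare values, and their frequencies are unknown. Finite-sum methods do not apply to it, and online methods ignore its repetitions. Two questions arise:

- Is the finite-sum speedup available when the weights of the sum are unknown?
- Which feature of $P$ determines the IFO complexity?

The first answer is yes. The second is the *occupancy function*

$$
D(t)=\sum_i\min\{1,tp_i\}+tp_0,\tag{2}
$$

where the $p_i$ are the masses of the atoms of $P$, and $p_0$ is its non-atomic mass. For integer $t$, the expected number of distinct values in $t$ draws lies between $(1-1/e)D(t)$ and $D(t)$.

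*Table 1. IFO complexity with $K$ gradients per sample, under Assumptions 1–4 with $L,\Delta,\delta$ fixed.*

| Distribution | $K$ | SGD, SAGA or SPIDER | This paper |
|---|---|---|---|
| Any $P$ | $\ge2$ | $O(\epsilon^{-3/2})$ | $\tilde\Theta(\epsilon^{-1}\sqrt{D(1/\epsilon)})$ |
| Any $P$ | $1$ | $O(\epsilon^{-2})$ | $\tilde\Theta(N)$, $N=\epsilon^{-1}\sqrt{D(N)}$ |
| $n$ atoms, unknown masses | $2$ | $O(\epsilon^{-3/2})$ | $\tilde O(\sqrt n\,\epsilon^{-1})$, also for $K=1$ |
| Uniform on $n$ atoms | $1$ | $O(\min\{n+n^{2/3}\epsilon^{-1},\epsilon^{-2}\})$ | $\tilde\Theta(\min\{\sqrt n\,\epsilon^{-1},\epsilon^{-2}\})$ |
| Discrete, $p_i\asymp i^{-\alpha}$, $\alpha>1$ | $\ge2$ | $O(\epsilon^{-3/2})$ | $\tilde\Theta(\epsilon^{-1-1/(2\alpha)})$ |
| Discrete, $p_i\asymp i^{-\alpha}$, $\alpha>1$ | $1$ | $O(\epsilon^{-2})$ | $\tilde\Theta(\epsilon^{-1-1/(2\alpha-1)})$ |

### Challenges and Contributions

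There are two main difficulties.

- Learning $n$ weights well enough for all possible gradients takes on the order of $n/\epsilon$ draws. With only $\sqrt n/\epsilon$ draws, the iterates can overfit the estimated weights.
- With one gradient per sample, gradient differences are available only when a value happens to repeat. An algorithm must use these collisions without bias, and a lower bound must survive them.

Our contributions are as follows.

1. We propose Collision-SPIDER, which repairs its weights only when it detects overfitting. For $n$ atoms, $O(\sqrt n)$ repairs suffice. It attains all the upper bounds in Table 1 without knowing $P$ (Theorem 1).
2. We prove a lower bound for each fixed $P$ and each $K$, matching up to logarithms when $L,\Delta,\delta$ are fixed (Theorem 2). It shows when a second gradient per sample helps polynomially, and that further gradients never do.

The repair step adapts the iterative correction of Hardt & Rothblum (2010) and Kim et al. (2019), and holdout reuse from Dwork et al. (2015). The estimator draws on SAGA's stored gradients and the nested reference points of Zhou et al. (2018). The lower bound uses randomly rotated chains (Woodworth & Srebro, 2016; Carmon et al., 2020) and a smooth indicator of the current link (Arjevani et al., 2023). For $K\ge2$ it hides each direction weakly in all components, as Peng et al. (2026) do.

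### Notations

Norms are Euclidean or spectral. The symbols $\lesssim$, $\gtrsim$ and $C$ hide or denote absolute constants, and a tilde hides logarithms. The *median* of a list of vectors is an entry that centers a smallest ball containing more than half of the entries.

## 2. Preliminaries

Let $\mathcal L(x,y,z)=f(x)+\sum_jg_j(y_j)-\langle z,Ax+\sum_jB_jy_j-c\rangle$.

**Definition 1.** A triple is *$\epsilon$-stationary* if $\operatorname{dist}(0,\partial\mathcal L(x,y,z))^2\le\epsilon$. Without penalties and constraints, this means $\|\nabla f(x)\|^2\le\epsilon$.

**Definition 2.** A *$K$-query algorithm* repeatedly draws an independent $\zeta\sim P$ and observes it. Before the next draw, it may evaluate $f(\cdot;\zeta)$ and its gradient at up to $K$ points. It may remember everything it observes. Its *cost* is the number of draws plus the number of evaluations.

**Assumption 1.** Each $\nabla f(\cdot;\zeta)$ is $L$-Lipschitz.

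**Assumption 2.** $\mathbb E\|\nabla f(x;\zeta)\|^2\le\delta^2$ for all $x$.

**Assumption 3.** The $g_j$ are proper, closed and convex. A feasible starting point is given whose objective is within $\Delta$ of the infimum of (1).

**Assumption 4.** For all $v$ and $x'$, we can compute a KKT triple of the convex problem

$$
\min_{x,y}\ \langle v,x\rangle+\frac L2\|x-x'\|^2+\sum_jg_j(y_j)\quad\text{s.t.}\quad Ax+\sum_jB_jy_j=c.\tag{3}
$$

Problem (3) uses no samples. A KKT triple exists, for example, when the constraints are $y_j=A_jx$ and the $g_j$ are finite. We need no rank condition on $A$. On the other hand, we solve (3) exactly, whereas SPIDER-ADMM takes one ADMM step per iteration.

For $M\ge1$, define $N_K(M)$ by

$$
N_1(M)=M\sqrt{D(N_1(M))},\qquad N_K(M)=M\sqrt{D(M)}\quad(K\ge2).\tag{4}
$$

On $[1,\infty)$, $D$ is continuous and nondecreasing, $D(t)/t$ is nonincreasing, and $1\le D(t)\le t$. Hence $t^2/D(t)$ is strictly increasing, and the first equation has a unique solution in $[M,M^2]$. The same facts give

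$$
M\le N_K(M)\le N_K(aM)\le a^2N_K(M)\qquad(a\ge1).\tag{5}
$$

## 3. Collision Estimator

Put $\tau=\sqrt\epsilon/76$. We measure gradients in units of $\tau$, lengths in units of $\tau/L$, and objective values in units of $\tau^2/L$. Let $M$ be the least power of two that is at least $\max\{2,L\Delta/\tau^2,\delta^2/\tau^2\}$. Our iterates move by at most one unit per step. Thus $G_t(\zeta)=\nabla f(x_t;\zeta)$ satisfies

$$
\|G_t(\zeta)-G_{t'}(\zeta)\|\le|t-t'|,\qquad \mathbb E_\zeta\|G_t(\zeta)\|^2\le M.\tag{6}
$$

For a failure probability $\gamma\in(0,1/2)$, let $\Lambda=\lceil C\log(M/\gamma)\rceil$ with $C$ large. The method tries guesses $\beta\in\{1,2,4,\dots,M\}$. For each guess, let $b$ be the least power of two that is at least $216\Lambda^2\beta$. Set $H=\beta M$ if $K=1$, and $H=M$ if $K\ge2$.

**Groups.** Let $\hat p$ be the empirical frequencies in a pilot of $\Lambda\beta M$ draws. Split the sample space into

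$$
S_1=\{\hat p\ge2/M\},\qquad S_2=\{2/H\le\hat p<2/M\},\qquad S_3=\{\hat p<2/H\}.
$$

Divide $S_1$ into groups $\{1/s\le\hat p<2/s\}$ with *scales* $s=1,2,4,\dots,M/2$. Treat $S_2$ as a single group of scale $s=M$. It is empty when $K\ge2$.

For a group $S$, we estimate $\mu_t=\sum_{i\in S}w_iG_t(i)$. The weights $w_i$ are given numbers on $S_1$, and are the unknown masses $p_i$ on $S_2$.

**Inverse masses.** Collisions of atom $i$ occur at a rate proportional to $p_i^2$, which we must undo. Keep a separate stream of draws, and attach to them the arrival times of a unit-rate Poisson process. The gaps between arrivals of $i$ are exponential with mean $1/p_i$, and all gaps of all atoms are independent. A request for $i$ returns its first unused gap, extending the stream if necessary. With fresh gaps $Y_i,Y_i'$, put

$$
W_i=w_iY_iY_i'\quad(i\in S_1),\qquad W_i=Y_i\quad(i\in S_2).
$$

In both cases,

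$$
\mathbb EW_i=w_i/p_i^2,\qquad \mathbb EW_i^2\le4w_i^2/p_i^4.\tag{7}
$$

**Epochs.** A group of scale $s$ works in epochs of length $\ell=\max\{1,s/b\}$. Number the times in an epoch $0,\dots,\ell-1$, and put $G_t=G_0$ for $t<0$. Let $I_{j,a}=\{(a-1)2^j+1,\dots,a2^j\}$.

**Algorithm 1. One epoch for a group $S$**

1. Compute an anchor $\hat\mu_0$. If $S\subseteq S_1$, evaluate $\Lambda s$ samples at $x_0$ and form $\sum_{i\in S} w_iG_0(i)$, using zero for unseen atoms. If $S=S_2$, take the median of $\Lambda$ means, each of $M$ fresh values of $\mathbf 1_S(\zeta)G_0(\zeta)$.
2. For every $j\ge0$ and $a\ge1$ with $a2^j<\ell$, schedule $\Lambda$ independent pairs of batches. Batch sizes are independent Poisson variables with mean $\lambda=b2^j$. Each sample gets an independent uniform time, in $I_{j,a}$ for the first batch and in $I_{j+1,\lfloor a/2\rfloor}$ for the second.
3. At time $t$, draw the scheduled samples and evaluate each once at $x_t$. Negative times are served at time $0$. Store the results without using them.
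4. At time $a2^j$, *open* the batches of $(j,a)$. For each pair of batches, with fresh $W_i$, compute
$$
\lambda^{-2}\sum_{i\in S}W_i\sum_{(t,t')}\big(G_t(i)-G_{t'}(i)\big).\tag{8}
$$
The inner sum runs over all pairs of an occurrence of $i$ in the first batch and one in the second. Request $W_i$ only if this sum is nonempty. Let $X_{j,a}$ be the median of the $\Lambda$ results, and put $X_{j,0}=0$.
5. At time $t$, report $\hat\mu_0+\sum_{j:\,2^j<\ell}X_{j,\lfloor t/2^j\rfloor}$.

Because opening is delayed, the batches are independent of the points at which they are evaluated.

## 4. Online Collision-SPIDER Method

The contribution of $S_3$ is estimated in epochs of length $\max\{1,M/b\}$, with the same kind of anchor as $S_2$. If $K=1$, the anchor is kept throughout the epoch. If $K\ge2$, each step adds the mean of $b$ fresh values of $\mathbf 1_{S_3}(\zeta)(G_t(\zeta)-G_{t-1}(\zeta))$, as in SPIDER.

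**Algorithm 2. Collision-SPIDER**

For $\beta=1,2,4,\dots,M$, make the following attempt from the starting point. Abandon it if its cost exceeds $C\Lambda^5\beta M$.

1. Draw the pilot and set $q=\hat p$ on $S_1$.
2. Begin a *phase*. Let $q'$ be the frequencies in $\Lambda M$ new draws, and restart all epochs at the current point.
3. Sum the reports of Algorithm 1 over the groups of $S_1$. This gives $h_t$ for the weights $q$, and $h_t'$ for the weights $q'$. Use the same samples and gaps for both.
4. If $\|h_t-h_t'\|>4$, make a *repair*. Let $\nu=(h_t-h_t')/\|h_t-h_t'\|$. Collect the vectors $G_t(i)$, $i\in S_1$, from $\Lambda M$ new samples, using zero for unseen atoms. Set
$$
q_i\leftarrow q_i-\frac{\hat p_i}{2M}\langle\nu,G_t(i)\rangle,\tag{9}
$$
and go to step 2.
5. Let $v_t$ be $h_t$ plus the estimates for $S_2$ and $S_3$. Solve (3) with $(v,x')=(v_t,x_t)$ to get $(\bar x,\bar y,\bar z)$.
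6. If $\|\bar x-x_t\|>22$, move $(x_t,y_t)$ the fraction $1/\|\bar x-x_t\|$ of the way to $(\bar x,\bar y)$. Increase $t$ and go to step 3.
7. Estimate $\nabla f(\bar x)$ by the median of $\Lambda$ fresh means of size $M$. If the estimate is within $70$ of $A^{\top}\bar z$, return $(\bar x,\bar y,\bar z)$. Otherwise end the attempt.

The method uses the observed samples only through their gradients and equality tests.

## 5. Convergence Analysis

All proofs are in Appendix A.

### 5.1. Convergence Analysis of Collision-SPIDER

Let $\bar\mu_{j,a}$ be the average of $\mu_t$ over $I_{j,a}$.

**Lemma 1.** *Suppose that $p_i\le4/s$ on $S$ and $\sum_{i\in S}(w_i/p_i)^2\le4\beta^2$. Suppose also that the iterates satisfy (6) and do not depend on unopened batches or unused gaps. Then for each $(j,a)$, with probability at least $1-e^{-\Lambda/8}$,*
$$
\|X_{j,a}-(\bar\mu_{j,a}-\bar\mu_{j+1,\lfloor a/2\rfloor})\|\le\Lambda^{-2}.
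$$

**Lemma 2.** *Suppose $D(H)\le\beta^2$. With probability at least $1-\gamma/2$, the attempt makes at most $\beta$ repairs and reaches step 7 within its budget, with $\|\nabla f(\bar x)-A^\top\bar z\|\le64$.*

**Theorem 1.** *Let Assumptions 1–4 hold, let $K\in\{1,2\}$, and put $\overline M=\max\{2,L\Delta/\epsilon,\delta^2/\epsilon\}$. Algorithm 2 is a $K$-query algorithm that does not depend on $P$. For every $P$, with probability at least $1-\gamma$, it returns an $\epsilon$-stationary triple at cost*
$$
O\big(N_K(\overline M)\log^5(\overline M/\gamma)\big).
$$

**Remark 1.** With $n$ atoms, a pilot of about $\beta M$ draws leaves room for about $n/\beta$ repairs, each costing about $M$ draws. The two costs balance at $\beta=\sqrt n$. The optimization itself already pays this factor.

### 5.2. Lower Bound for Every Distribution

Fix $n$ disjoint events, called *cells*, whose probabilities are positive and within a factor of two of each other. A sample in cell $i$ will have loss $F_i$, up to known scaling factors. All other samples have loss zero.

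**Lemma 3.** *There is an absolute constant $\kappa>0$ with the following property. For all $n,T\ge1$ and every finite cost budget, in sufficiently high dimension there are two random families $F_1,\dots,F_n$, each with mean $F$ satisfying $F(0)-\inf F\lesssim T$, as follows.*

*(a) In the first family, $F_i$ is $O(\sqrt n)$-smooth and $\|\nabla F_i\|^2\lesssim T+n$. With probability at least $0.97$, any algorithm within the budget outputs a point with $\|\nabla F\|\ge\kappa/4$, unless it has both made at least $T$ evaluations and drawn at least $T(n/2-1)$ samples from the cells.*

*(b) In the second family, defined for even $n$ and $T$, $F_i$ is $O(1)$-smooth and $\|\nabla F_i\|^2\lesssim T$. Let the positive integer $b$ equal $1$ or satisfy*
$$
\frac{2b}T+\frac{4b^2(2+\ln T)}n\le\frac1{400}.\tag{10}
$$
*With probability at least $0.97$, any one-query algorithm within the budget outputs a point with $\|\nabla F\|\ge\kappa/4$, unless it has drawn at least $bT/4$ samples from the cells.*

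**Theorem 2.** *There is an absolute constant $C$ such that the following holds. Let $P$ be any distribution on a standard Borel space, let $K\in\{1,2,\dots,\infty\}$, and suppose $\underline M=\min\{L\Delta,\delta^2\}/\epsilon\ge C$. Consider any randomized $K$-query algorithm, possibly depending on $P$, whose cost is at most*
$$
\frac{N_K(\underline M)}{C\log\underline M}.
$$
*In sufficiently high dimension, there is an unconstrained instance with distribution $P$, satisfying Assumptions 1–4, on which its output has $\|\nabla f\|^2>\epsilon$ with probability at least $9/10$.*

**Remark 2.** For fixed $L,\Delta,\delta$, the two theorems and (5) give the complexity $\tilde\Theta(N_K(1/\epsilon))$, uniformly in $P$. The special cases in Table 1 follow from (2):

- With $n$ atoms and no other mass, $D(t)\le n$. If they are equally likely, $D(t)=\min\{t,n\}$.
- If $p_0=0$ and $p_i\asymp i^{-\alpha}$, splitting (2) at $i=t^{1/\alpha}$ gives $D(t)\asymp t^{1/\alpha}$, with constants depending on the law.

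If $p_0>0$ is fixed, then $D(t)\asymp t$. The rates of online SPIDER for $K\ge2$ and of SGD for $K=1$ are then optimal up to logarithms, even though every sample loss is smooth.

## 6. Conclusion

Under our assumptions, an online problem costs as much as a finite sum whose size is a count of distinct values, up to logarithms. With two gradients per sample, the count is over $1/\epsilon$ draws. With one, it is over the whole run. We have not determined the exact logarithms, the sharp dependence on $L\Delta/\delta^2$, or the complexity when old samples may be evaluated again. Our method also stores many gradients, and we have not optimized its memory.

## A. Theoretical Analysis

Besides scalar Chernoff bounds, we use two standard facts.

**Median bound** (see Hsu & Sabato, 2016). Take $\Lambda$ independent vectors with a common mean and mean squared deviation at most $\sigma^2$. Their median is within $6\sigma$ of the mean with probability at least $1-e^{-\Lambda/8}$. Indeed, by the Chebyshev and Hoeffding inequalities, more than half of the vectors are within $2\sigma$ with this probability. The median's ball then has radius at most $4\sigma$ and contains one of them.

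**Bernstein bound** (Pinelis, 1994). Suppose a Hilbert-space martingale starts at zero, has increments of norm at most $a$, and has total conditional second moment at most $V$. Then its norm exceeds $1$ with probability at most $2\exp(-1/(2V+2a/3))$.

### A.1. Convergence Analysis of Collision-SPIDER

**Proof of Lemma 1.** Condition on everything opened before $(j,a)$. This fixes the iterates up to time $a2^j$, and hence all iterates in both blocks. The batches of $(j,a)$ and the unused gaps retain their original distributions.

By Poisson splitting, the terms of (8) are independent across atoms. By (7), their sum has mean $\bar\mu_{j,a}-\bar\mu_{j+1,\lfloor a/2\rfloor}$.

The number of occurrences of $i$ in one batch is Poisson with mean $\lambda p_i$. Since $\lambda\le b\ell/2=s/2$, this mean is at most $2$, so the second moment is at most $3\lambda p_i$. Times in the two blocks differ by less than $3\cdot2^j$. Therefore the variance of (8) is at most

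$$
\sum_{i\in S}\lambda^{-4}\,\frac{4w_i^2}{p_i^4}\,(3\lambda p_i)^2\,(3\cdot2^j)^2=\frac{324}{b^2}\sum_{i\in S}\frac{w_i^2}{p_i^2}\le\Big(\frac{36\beta}b\Big)^2.
$$

The median bound gives error at most $216\beta/b\le\Lambda^{-2}$. ∎

**Proof of Lemma 2.** We analyze the attempt without its budget, and check the budget last. Call an event *likely* if it fails with probability $O(e^{-\Omega(\Lambda)})$. We consider only the first $\beta+1$ phases and the first $M+1$ times in each. Thus we need $(M\Lambda)^{O(1)}$ likely events, and all hold with probability at least $1-\gamma/2$.

*The pilot.* Since $H\le\beta M$, it is likely that each of the at most $H$ atoms with $p_i\ge1/H$ satisfies

$$
|\hat p_i-p_i|\le\tfrac12\sqrt{p_i/(\beta M)}\le p_i/2.\tag{11}
$$

Next condition on one pilot draw having a value of mass below $1/H$. Its number of repetitions is dominated by a binomial variable with mean $\Lambda\beta M/H\ge\Lambda$. So its empirical frequency is likely below $2/H$. A union bound over the pilot draws shows that every atom of $S_1\cup S_2$ has mass at least $1/H$.

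Consequently $|S_1\cup S_2|\le D(H)\le\beta^2$. By (11), we have $p_i\le4/s$ in each group, and $p_i\ge\max\{1/M,2/(3s)\}$ in the groups of $S_1$. Atoms of $S_3$ have mass below $4/H$, so

$$
P(S_3)\le4D(H)/H\le4\beta^2/H.\tag{12}
$$

Define the Lyapunov function
$$
\Phi(q)=\sum_{i\in S_1}\frac{(q_i-p_i)^2}{\hat p_i}.
$$
By (11), its initial value is at most $\beta/(2M)$.

*Accuracy in one phase.* Condition on the history before a phase with $\Phi(q)\le\beta/(2M)$. Since $\hat p_i/p_i^2\le3M/2$ on $S_1$,
$$
\sum_{S_1}(q_i/p_i)^2\le2\beta^2+3M\Phi(q)\le4\beta^2.
$$
It is likely that $q_i'\le2p_i$ on $S_1$, which gives the same bound for $q'$.

Consider the path obtained by ignoring step 4, holding the point fixed once step 7 is reached. It agrees with the real path until the phase ends, and it is independent of $q'$. We prove the estimates along this path.

The quantities estimated in Lemma 1 telescope:
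$$
\sum_{j:\,2^j<\ell}\big(\bar\mu_{j,\lfloor t/2^j\rfloor}-\bar\mu_{j+1,\lfloor t/2^{j+1}\rfloor}\big)=\mu_t-\mu_0.
$$
There are at most $\Lambda$ groups and $\Lambda$ levels. Each anchor in $S_1$ likely sees every atom of its group, and is then exact. Thus it is likely that

$$
\Big\|h_t-\sum_{S_1}q_iG_t(i)\Big\|\le1,\qquad\Big\|h_t'-\sum_{S_1}q_i'G_t(i)\Big\|\le1.\tag{13}
$$

On $S_1$, (6) gives $\|G_t(i)\|^2\le M/p_i\le M^2$. Condition on the path and apply the Bernstein bound to the draws defining $q'$, with $V=1/\Lambda$ and $a=2/\Lambda$. It is likely that

$$
\Big\|\sum_{S_1}(q_i'-p_i)G_t(i)\Big\|\le1.\tag{14}
$$

By (6) and the median bound, the anchors for $S_2$ and $S_3$ likely have error at most $6$. Lemma 1 then gives total error at most $7$ for $S_2$. The same holds for $S_3$ by (12):

- If $K=1$, its true contribution changes by at most $P(S_3)M/b\le4\beta/b\le1$ in an epoch.
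- If $K\ge2$, the added error is a martingale with at most $M$ increments, each of norm at most $2/b$. Its total conditional second moment is at most $MP(S_3)/b^2\le4\beta^2/b^2$. So its norm is likely at most $1$.

Whenever step 4 makes no repair, (13) and (14) therefore give

$$
\|v_t-\nabla f(x_t)\|\le(4+1+1)+7+7=20.\tag{15}
$$

*The number of repairs.* At a repair, (13) and (14) imply
$$
\Big\langle\nu,\sum_{S_1}(q_i-p_i)G_t(i)\Big\rangle\ge1.
$$
All of $S_1$ is likely seen in step 4. Then (9) changes $\Phi$ by at most
$$
-\frac1M+\frac1{4M^2}\sum_{S_1}\hat p_i\|G_t(i)\|^2\le-\frac1M+\frac3{8M}<-\frac1{2M}.
$$
So the hypothesis on $\Phi$ persists, and there are at most $\beta$ repairs.

*Descent.* All iterates are feasible. Put $d=\bar x-x_t$ and $g=\sum_jg_j$. The KKT conditions of (3) are $A^\top\bar z=v_t+d$ and $B_j^\top\bar z\in\partial g_j(\bar y_j)$. Together with feasibility, they give
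$$
g(\bar y)-g(y_t)\le-\langle v_t+d,d\rangle.
$$
By convexity, smoothness and (15), a move in step 6 changes the objective by at most $20+\frac12-\|d\|<-1$. Hence there are at most $M$ moves. At step 7,
$$
\|\nabla f(\bar x)-A^\top\bar z\|\le20+2\|d\|\le64.
$$

*Cost.* Every Poisson batch likely has size at most twice its mean. An epoch then costs $O(\Lambda^2b\ell)$, where $b\ell\le\max\{b,M\}$. Each group starts at most $M/\ell+\beta+1$ epochs. As $\beta\le M$, the cost apart from the stream of gaps is at most some fixed $N'\asymp\Lambda^5\beta M$.

An atom $i$ requests at most two gaps for a pair of batches, and only if it occurs in both. So its requests do not outnumber its occurrences among the first $N'$ ordinary draws. These are likely at most $2N'p_i$, because $N'p_i\ge\Lambda$. By time $3N'$, the separate stream likely contains at least $2N'p_i$ arrivals of each such atom, and at most $4N'$ draws in total. The attempt therefore stays within its budget. ∎

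**Proof of Theorem 1.** With probability at least $1-\gamma/2$, every estimate made in step 7 has error at most $6$. Any returned triple then has gradient residual at most $76$ units, which is $\sqrt\epsilon$. It satisfies the other KKT conditions exactly.

By (4), $D(H)\le\beta^2$ holds as soon as $\beta\ge N_K(M)/M$. By Lemma 2, the first such attempt passes step 7, if no earlier attempt has. Its guess is at most $2N_K(M)/M$. Sum the geometrically growing budgets and apply (5). ∎

### A.2. Proof of the Lower Bound

#### The hard functions

Fix a smooth nonincreasing $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Put
$$
\theta=1-\chi^2,\qquad\kappa=\frac1{32\|\chi'\|_\infty}\le\frac1{32},\qquad\eta=\frac\kappa8,\qquad R=3+2\|\chi'\|_\infty.
$$
Then $(\theta')^2\lesssim1-\theta$. The map $\Psi(r)=\chi(\|r\|/R)r$ is bounded, has bounded second derivative, and is $(R-2)$-Lipschitz.

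Write $x=(r,s)\in\mathbb R^d\times\mathbb R^d$. In the first factor, choose a uniformly random orthonormal family $u_k,w_{i,k}$, for $k\le T$ and $i\le n$. In the second, independently choose a uniformly random orthonormal family $a_k$. Put $\xi_k=\langle a_k,s\rangle$ and

$$
\begin{aligned}
\Gamma_k&=(1-\theta(\xi_k))\prod_{j<k}\theta(\xi_j),\\
E_k&=\langle u_k,\Psi(r)\rangle+\kappa\,\chi(4\|r-u_k\|)\sin\xi_k,\\
V&=\sum_k\Gamma_kE_k+C_0\sum_k\int_0^{\xi_k}\theta(t/\eta)\,dt.
\end{aligned}
$$

Here $\Gamma_k$ selects the first unfinished link. That link attracts $r$ to $u_k$, and reveals $a_k$ only once $r$ is close to $u_k$. The two kinds of noise are

$$
\text{(a)}\ \ Z_i=\sqrt n\sum_k\Gamma_k\langle w_{i,k}-\bar w_k,\Psi(r)\rangle,\qquad
\text{(b)}\ \ Z_i=(-1)^i\sum_k\theta(\xi_k)\sin\langle w_{\lceil i/2\rceil,k},r\rangle,
$$

where $\bar w_k=\frac1n\sum_iw_{i,k}$. In both cases $\sum_iZ_i=0$. Finally, let

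$$
F_i(x)=\int_0^{\|x\|}\min\{t,\rho\}\,dt-\chi(\|x\|/\rho)\,(V+Z_i).
$$

The constant $C_0$ and the radius $\rho\asymp\sqrt T$ are chosen in the next proof.

**Lemma 4.** *These functions satisfy the smoothness, gradient and gap bounds of Lemma 3. Moreover, $\|\nabla F(x)\|\ge\kappa/4$ if $\|x\|\ge\rho$ or $\xi_T\le1$.*

**Proof.** Take fixed vectors $v_k$ of norm at most $1$, and regard $Q=\sum_k\Gamma_kv_k$ as a multi-affine function of the numbers $\theta_j=\theta(\xi_j)$. The number $\Gamma_k$ is the probability that trial $k$ is the first failure among independent trials with success probabilities $\theta_j$. Hence $\|Q\|\le1$, and for $j<l$,
$$
\|\partial_jQ\|\le2\prod_{h<j}\theta_h,\qquad\|\partial_j\partial_lQ\|\le2\prod_{h<l,\ h\ne j}\theta_h.
$$
Considering the first failure, and then the first two failures, also gives
$$
\sum_j(1-\theta_j)\prod_{h<j}\theta_h\le1,\qquad\sum_{j<l}(1-\theta_j)(1-\theta_l)\prod_{h<l,\ h\ne j}\theta_h\le1.
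$$
Since $(\theta')^2\lesssim1-\theta$, the first derivative and the off-diagonal second derivative of $Q$ in $\xi$ have Frobenius norm $O(1)$. For scalar $Q$, the diagonal of the Hessian has entries $O(1)$.

Apply these bounds in the product rule, taking for $v_k$ the values or gradients of the factors multiplying $\Gamma_k$. It follows that $\sum_k\Gamma_kE_k$ has gradient and Hessian $O(1)$. For noise (a), both are $O(\sqrt n)$. Choose $C_0$ so that $\|\nabla\sum_k\Gamma_kE_k\|\le C_0-3$.

The second sum in $V$ and noise (b) are separable. Each has gradient $O(\sqrt T)$ and Hessian $O(1)$. All these functions vanish at $0$, so each is bounded by its gradient bound times $\|x\|$. In particular, $\chi(\|x\|/\rho)V$ has gradient at most $C_1\sqrt T$, with $C_1$ independent of $\rho$. Take $\rho=(C_1+1)\sqrt T$. The product rule now gives the stated smoothness and gradient bounds. Also $F(0)=0$ and $F\ge-O(\rho\sqrt T)=-O(T)$.

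If $\|x\|\ge\rho$, then $\|\nabla F\|\ge\rho-C_1\sqrt T\ge1$. Otherwise $F=\frac12\|x\|^2-V$ near $x$. If some $\xi_j\in[\kappa/4,2]$, then $\langle a_j,\nabla_sF\rangle\le2-C_0+(C_0-3)=-1$.

In the remaining case, let $k$ be the first index with $\xi_k<\kappa/4$. It exists because $\xi_T\le1$. Near $x$ we have $\sum_j\Gamma_jE_j=E_k$.

- If $\|r\|\ge R$, then $\|\nabla_rF\|\ge R-(R-2)-1/8>1$.
- If $\|r\|<R$ and $\|r-u_k\|>1/4$, then $\|\nabla_rF\|\ge1/4-1/8\ge\kappa/4$.
- Otherwise, $\langle a_k,\nabla_sF\rangle\le\xi_k-\kappa\cos\xi_k$. This is at most $\kappa/4-\kappa/2$ if $\xi_k\ge-1$, and at most $-1+\kappa$ if $\xi_k<-1$. ∎

#### Reduction to spans

Each $F_i$ is a function of $\|r\|^2$, $\|s\|^2$ and the coordinates of $r,s$ in the two random families. Let $\phi$ and $\phi'$ be its partial gradients in these two sets of coordinates, with the norms held fixed. We call them the *responses*. They vanish when $\|x\|\ge2\rho$. If $U$ is the matrix of the first family, then $\nabla_rF_i$ is $U\phi$ plus a multiple of $r$. The same holds in the second factor.

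**Lemma 5.** *Fix a finite cost budget, and take $d$ large enough. With probability at least $0.99$, the following holds for every query with $\|x\|\le2\rho$, and for the output if it lies in this ball. In each factor, its vector of coordinates is within $\eta$ of the span of the earlier responses.*

**Proof.** Count the output as a last query, and let $J$ bound the number of queries. We treat the first factor; the second is identical. Condition on the algorithm's seed, all draws, and the other family. Enlarge the transcript to contain $r$, $U^\top r$, $\phi$ and $U\phi$ for each query. This determines all answers.

Let $\mathcal E$ be the span of the recorded vectors $r$ and $U\phi$. Given the transcript, the law of $U$ is invariant under orthogonal maps that fix $\mathcal E$ pointwise. This is true initially. It persists on conditioning on $U^\top r$ or $U\phi$, because $r$ or $\phi$ is already determined, and maps fixing the enlarged $\mathcal E$ preserve the new observation.

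Let $\mathcal S$ be the span of the recorded responses, and let $\Pi$ project onto $\mathcal E$. Since $U\mathcal S\subseteq\mathcal E$,
$$
\Xi:=\operatorname{tr}(U^\top\Pi U)-\dim\mathcal S=\sum_e\|\Pi Ue\|^2,
$$
where $e$ runs over an orthonormal basis of $\mathcal S^\perp$.

Recording a response cannot increase $\Xi$. Either nothing changes, or $\dim\mathcal S$ grows by one and the trace grows by at most one. Recording a query outside $\mathcal E$ adds $\|U^\top v\|^2$, for a unit vector $v\perp\mathcal E$ determined by the past. By invariance, this has conditional mean at most $(n+1)T/(d-2J)$. So the maximum of $\Xi$ over the run tends to zero in probability as $d\to\infty$, uniformly over algorithms.

For a query just recorded, $r\in\mathcal E$ gives $\operatorname{dist}(U^\top r,\mathcal S)^2\le\Xi\|r\|^2$. This proves the claim. ∎

#### Proof of Lemma 3

Consider only evaluations of samples in the cells, and divide them into consecutive *periods* $1,\dots,T$. Period $k$ ends with its first *hit*, a query with $\|x\|\le2\rho$ and $\|r-u_k\|\le1/2$. In case (b), it also ends after $b$ samples. In that case we count an unevaluated sample as evaluated outside the ball.

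Work on the event of Lemma 5. We claim that every query in the ball during period $k$ has $|\xi_j|\le\eta$ for all $j\ge k$. Indeed, at such a query $\Gamma_j$ vanishes locally for $j>k$. Hence $\phi_j'=0$ for $j>k$, and $\phi_k'=0$ unless the query is a hit. Lemma 5 then gives the claim by induction over queries. The claim also applies to the output. By Lemma 4, the output has $\|\nabla F\|\ge\kappa/4$ unless all $T$ periods have ended.

Identify responses with vectors in the span of the first family. Suppose a vector $\psi$ in that span satisfies

$$
\psi\perp\text{all earlier responses }\phi,\qquad\langle\psi,u_k\rangle=1,\qquad\|\psi\|^2\le2.\tag{16}
$$

Then $u_k$ is at distance at least $1/\sqrt2>1/2+\eta$ from their span, so the next query is not a hit.

Responses before period $k$ have no $u_k$ component. A response in period $k$ before a hit has $u_k$ component $-\omega$, where
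$$
\omega=\chi(\|x\|/\rho)\,\chi(\|r\|/R)\,\Gamma_k.
$$

*Case (a).* On the coordinates $u_k,w_{1,k},\dots,w_{n,k}$, responses from earlier periods vanish. A response from cell $i$ in period $k$, before a hit, equals $-\omega(u_k+\sqrt n(w_{i,k}-\bar w_k))$ on these coordinates. Let $I$ be the set of cells evaluated so far in this period. If $|I|\le n/2$, take
$$
\psi=u_k-\frac1{\sqrt n}\sum_{i\in I}w_{i,k}+\frac{|I|}{\sqrt n\,(n-|I|)}\sum_{i\notin I}w_{i,k}.
$$
It is orthogonal to $\bar w_k$, and $\|\psi\|^2=1+|I|/(n-|I|)\le2$. Thus (16) holds.

So each completed period evaluates more than $n/2$ cells. Only its first sample can have been used in an earlier period. This proves (a).

*Case (b).* Pair the cells by the value of $\lceil i/2\rceil$. For a sample $t$ in period $k$ with pair $i$, let $k'$ be the period of the previous sample from that pair, or $1$ if there is none. Define its *age* as $d_t=k-k'$.

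Responses in period $k'$ involve $w_{i,j}$ only for $j<k'$. Hence all responses before $t$ vanish on the $d_t$ coordinates $w_{i,j}$, $k'\le j<k$. Let $\phi_t^\circ$ be the part of the response $\phi_t$ on these coordinates. If $\omega_t\ne0$, Lemma 5 gives $\cos\langle w_{i,j},r\rangle\ge1/2$ on them. Also $\theta(\xi_j)\ge\Gamma_k$ for $j<k$. Therefore
$$
\|\phi_t^\circ\|^2\ge d_t\omega_t^2/4.
$$

Call the period *exposed* if $\sum_t1/\max\{1,d_t\}>1/4$, summed over its samples. In a period that is not exposed, all ages are positive, so the pairs are distinct. At any moment before a hit, take
$$
\psi=u_k+\sum_{t:\ \omega_t\ne0}\omega_t\frac{\phi_t^\circ}{\|\phi_t^\circ\|^2},
$$
summing over the samples evaluated so far in the period. Each $\phi_t^\circ$ is orthogonal to every response so far except $\phi_t$. Thus $\psi$ is orthogonal to all responses so far, and $\|\psi\|^2\le1+4\sum_t1/d_t\le2$. By (16), there is no hit. So a completed period that is not exposed contains $b$ samples.

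We bound the number of exposed periods without conditioning on the event of Lemma 5. Given the past, the next sample from the cells belongs to any given pair with probability at most $4/n$. Every period contains at most $b$ samples. For $k>T/2$, it follows that
$$
\mathbb E\Big[\frac1{\max\{1,d_t\}}\ \Big|\ \text{past}\Big]\le\frac2T+\frac{4b}n\Big(1+\sum_{j=1}^T\frac1j\Big).
$$
Under (10), Markov's inequality shows that each such period is exposed with probability at most $1/100$. By Markov's inequality again, fewer than $T/4$ of the last $T/2$ periods are exposed, with probability at least $0.98$. Completing all periods then takes at least $bT/4$ samples. For $b=1$ this is immediate. ∎

#### Proof of Theorem 2

Put $M=c_0\underline M$ for a small absolute constant $c_0$. By (5), it suffices to prove a lower bound of order $N_K(M)/\log M$.

*Scaling.* Suppose the cells $\mathcal C_1,\dots,\mathcal C_n$ have masses in $[\pi,2\pi]$, and put $\mu=n\pi$. Let $\ell=\sqrt n$ for family (a) and $\ell=1$ for family (b). With $\tau=8\sqrt\epsilon/\kappa$ and $\lambda=C\tau\ell/(\mu L)$, define
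$$
f(x;\zeta)=\frac{\tau\lambda}{nP(\mathcal C_i)}F_i(x/\lambda)\quad(\zeta\in\mathcal C_i),
$$
and $f(x;\zeta)=0$ outside the cells. Start at $x=0$.

Then $f(x)=\tau\lambda F(x/\lambda)$, so $\|\nabla F(x/\lambda)\|\ge\kappa/4$ implies $\|\nabla f(x)\|^2\ge4\epsilon$. Each sample loss is $L$-smooth if $C$ is large. The gap is $O(\epsilon\ell T/(\mu L))$, and
$$
\mathbb E\|\nabla f(x;\zeta)\|^2\le\frac{\tau^2}\mu\max_i\|\nabla F_i\|^2.
$$
For small $c_0$, Assumptions 1–4 therefore hold whenever

$$
\ell T\le\mu M,\qquad\text{and, for family (a),}\qquad n\le\mu M.\tag{17}
$$

*Choosing cells.* Let $\beta=N_K(M)/M$. Put $H=\beta M$ for $K=1$, and $H=M$ otherwise. Then $D(H)=\beta^2$ and $H\le M^2$.

Family (a), with the whole space as one cell and $T=\lfloor M\rfloor$, shows that $\Omega(M)$ evaluations are always needed. We may therefore assume $\beta\ge C_2\log M$ for a large constant $C_2$.

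The atoms of mass at least $1/H$ fall into $O(\log M)$ dyadic classes by mass, and each atom contributes $1$ to $D(H)$. The rest of the space, of mass $\nu$, contributes $H\nu$. By adding small atoms or non-atomic mass greedily, we can cut it into at least $\lfloor H\nu/2\rfloor$ disjoint cells with masses in $[1/H,2/H]$.

One of these collections has $\Omega(\beta^2/\log M)$ members. After discarding some, we have an even number $n\ge4$ of cells with masses in $[\pi,2\pi]$, where
$$
n\asymp\beta^2/\log M,\qquad\pi\ge1/H.
$$
Among the first $N$ draws, at most $200\mu N$ lie in the cells, with probability at least $0.99$ by Markov's inequality.

*The case $K\ge2$.* Here $\mu M\ge n$. Family (a) with $T=\lfloor\mu M/\sqrt n\rfloor$ satisfies (17). By Lemma 3, outside an event of probability $0.04$, success within cost $N$ requires
$$
N\gtrsim\frac{Tn}\mu\gtrsim M\sqrt n\gtrsim\frac{M\beta}{\sqrt{\log M}}.
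$$

*The case $K=1$.* Here $M\ge\mu M\ge n/\beta\gtrsim\beta/\log M$, so $\mu M\ge4$ when $C_2$ is large. Family (b) with $T=2\lfloor\mu M/2\rfloor$ satisfies (17). For a small constant $c_1$, the integer
$$
b=\max\Big\{1,\Big\lfloor c_1\min\big\{T,\sqrt{n/\log M}\big\}\Big\rfloor\Big\}\gtrsim\frac\beta{\log M}
$$
equals $1$ or satisfies (10). By Lemma 3, outside an event of probability $0.04$, success within cost $N$ requires
$$
N\gtrsim\frac{bT}\mu\gtrsim\frac{M\beta}{\log M}.
$$

In every case, an algorithm with the stated budget fails on the random instance with probability at least $0.96$. Hence it fails with probability at least $9/10$ on some fixed instance. ∎
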